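# Asymptotics for argmin processes: A sublevel set argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Kato's theorem on argmin processes [J. Multivariate Anal. 100 (2009) 1816–1829]. The objective functions are real-valued, convex on $\mathbb R^d$ and continuous in a parameter ranging over a compact set. Their minimizers are bounded in the parameter, and the limiting minimizer is unique and continuous. The theorem passes from weak convergence of the objectives, jointly at finitely many points of a countable dense set and uniformly in the parameter, to weak convergence of the minimizers. Our proof consists of one geometric lemma and the portmanteau theorem. It uses neither uniform convergence of convex functions on compact sets nor an almost sure representation. The same lemma gives Kato's second theorem, on asymptotically quadratic objectives.

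*AMS subject classifications:* 60B12, 62E20

*Keywords:* Argmin process; Convexity argument; Portmanteau theorem; Sublevel set

## 1. Introduction

This paper gives an elementary proof of the limit theorem for argmin processes due to Kato [1]. Let $f_n(x,\tau)$, $1\le n\le\infty$, be real random functions, convex in $x\in\mathbb R^d$ and continuous in a parameter $\tau$ from a compact set $T$. Let $x_n(\tau)$ minimize $f_n(\cdot,\tau)$. Suppose that the paths $x_n(\cdot)$ are bounded and that the limiting minimizer is unique and continuous in $\tau$. The theorem says that $x_n(\cdot)$ converges weakly to $x_\infty(\cdot)$ as soon as the processes $f_n(y,\cdot)$ converge weakly to $f_\infty(y,\cdot)$, jointly over every finite set of points $y$ from a countable dense set. Its best known application is to the regression quantiles of Koenker and Bassett [2], where $\tau$ is the quantile level.

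The case without a parameter goes back to Pollard [3], Hjort and Pollard [4] and Geyer [5]. The usual argument has two parts. A "convexity lemma" upgrades pointwise convergence to uniform convergence on compact sets ([6], Theorem 10.8). The uniform error is then compared with the rise of the limit function on a sphere around its minimizer. Kato makes both parts uniform in $\tau$, and applies them through Dudley's [7] representation theorem and a measurability result of Niemiro [8].

Among related results, Germain and Roueff [9] prove a pathwise argmin theorem without convexity. They assume weak convergence uniformly over compact sets of $x$, and stochastic boundedness of the minimizers. Ferger [10] treats sets of approximate minimizers of convex processes without a parameter. Closest in spirit to the present paper is Ferger [11], who for $d=1$ and no parameter obtains measurability and semicontinuity of minimizers by comparing function values. His distributional results still use the convexity lemma, as does the recent work of Brunel [12].

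We show that the convexity lemma can be bypassed. A sublevel set that contains a small simplex also contains every minimizer, and hence the solid cone joining the two. If a minimizer is far away, this cone captures a point of the dense set at which the function is known to be large. So finitely many function values locate all minimizers (Lemma 1). The portmanteau theorem, applied to these finitely many values, then gives the weak convergence. The same argument proves that the limit is measurable.

Theorems 1 and 2 are Kato's, and our contribution is their proof. Several of its devices are borrowed. Pulling a distant minimizer back to a sphere comes from [3,4]. Bounding a convex function on a simplex by its values at the vertices is classical ([6], Section 10), and our midpoint step is a form of the line segment principle ([6], Theorem 6.1). Excluding minimizers from a cone by comparing function values is familiar in derivative-free optimization; see Agarwal et al. [13]. Taking closures before applying the portmanteau theorem is the standard way to prove continuous mapping theorems ([14], Theorems 1.3.6 and 1.11.1). We have not found this combination used for Kato's theorem.

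Section 2 contains the proofs and an extension that they give at no extra cost. Section 3 illustrates the extension.

Throughout, $(\Omega,\mathcal F,\mathrm P)$ is a probability space, $\mathrm P^*$ is outer probability, $\rightsquigarrow$ is weak convergence in the sense of [14], and $\xrightarrow{p}$ is convergence in outer probability. The set $T\subset\mathbb R^q$ is compact. The spaces $C(T)$ and $\ell^\infty(T)$ of continuous and of bounded real functions, and their finite powers, carry the supremum norm. We fix a dense set $D=\{y_1,y_2,\dots\}\subset\mathbb R^d$. A function $h$ is *quasi-convex* if all its sublevel sets $\{h\le c\}$ are convex. Every convex function is quasi-convex.

## 2. Asymptotics for argmin processes

### 2.1. Weak convergence of argmin processes

For $1\le n\le\infty$, let $f_n:\mathbb R^d\times T\times\Omega\to\mathbb R$ be measurable in $\omega$ for each $(x,\tau)$. Let $x_n(\tau,\omega)$ be a minimum point of $f_n(\cdot,\tau,\omega)$. As in [1], such points are assumed to exist, and their choice need not be measurable. Write

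$$Y_{n,k}=(f_n(y_1,\cdot),\dots,f_n(y_k,\cdot)).$$

**Theorem 1** (Kato [1], Theorem 1). *Assume that*

(i) *each $f_n$, $1\le n\le\infty$, is convex in $x$ and continuous in $\tau$;*

(ii) *for every $\tau$, the function $f_\infty(\cdot,\tau)$ has no minimum point other than $x_\infty(\tau)$;*

(iii) *$x_n(\cdot)\in(\ell^\infty(T))^d$ for finite $n$, and $x_\infty(\cdot)\in(C(T))^d$.*

*Then $x_\infty(\cdot)$ is a Borel measurable map into $(C(T))^d$. If in addition*

$$Y_{n,k}\rightsquigarrow Y_{\infty,k}\quad\text{in }(C(T))^k\text{ for every }k\ge1,\tag{1}$$

*then $x_n(\cdot)\rightsquigarrow x_\infty(\cdot)$ in $(\ell^\infty(T))^d$.*

The following remarks collect the background that the proof uses.

**Remark 1.** We quote two results. First, a convex function $\mathbb R^d\to\mathbb R$ is continuous ([6], Corollary 10.1.1). The second is the portmanteau theorem ([14], Theorem 1.3.4). For arbitrary maps $X_n$ and a Borel measurable map $X$ into a metric space, $X_n\rightsquigarrow X$ if and only if $\limsup_n\mathrm P^*(X_n\in F)\le \mathrm P(X\in F)$ for every closed set $F$.

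**Remark 2.** The map $Y_{\infty,k}$ is Borel measurable. Indeed, $(C(T))^k$ is separable, and the distance from $Y_{\infty,k}$ to a fixed element is a supremum of random variables over a countable dense subset of $T$.

**Remark 3.** If $U\subset\mathbb R^d$ is open and $a\in U$, then $a$ is interior to a simplex with vertices in $D\cap U$. To see this, take a small simplex centered at $a$ and move its vertices slightly into $D$. The barycentric coordinates of $a$ remain positive.

**Lemma 1.** *Let $\Theta$ be a compact metric space, and let $g:\mathbb R^d\times\Theta\to\mathbb R$ be continuous in each argument separately. Suppose that $g(\cdot,\theta)$ has a unique minimum point $a(\theta)$, which is continuous in $\theta$. Then for every $\delta>0$ there is an integer $k$ with the following property. Whenever $\theta\in\Theta$ and a quasi-convex function $h:\mathbb R^d\to\mathbb R$ satisfy*

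$$\max_{i\le k}|h(y_i)-g(y_i,\theta)|\le 1/k,\tag{2}$$

*every minimum point of $h$ lies within distance $\delta$ of $a(\theta)$.*

**Proof.** Otherwise, for each $k$ there are $\theta_k$ and $h_k$ satisfying (2), and a minimum point $z_k$ of $h_k$ with $\|z_k-a(\theta_k)\|>\delta$. Pass to a subsequence with $\theta_k\to\theta$, and put $h_\infty=g(\cdot,\theta)$ and $a=a(\theta)$. Then

$$h_k\to h_\infty\text{ pointwise on }D,\qquad \|z_k-a\|>\delta/2\ \text{ for large }k.\tag{3}$$

Let $v_k$ be the point of the segment $[a,z_k]$ at distance $\delta/2$ from $a$. Along a further subsequence, $v_k\to v$. The midpoint $m=(a+v)/2$ differs from $a$, so we can fix $c$ with $h_\infty(a)<c<h_\infty(m)$. By Remark 3, $a$ is interior to a simplex $S$ with vertices in $D\cap\{h_\infty<c\}$. The conditions

$$h_\infty(y)>c,\qquad 2y-v\in\operatorname{int}S$$

define an open set containing $m$. Fix a point $y\in D$ in this set.

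For large $k$, the convex set $\{h_k\le c\}$ contains the vertices of $S$, and hence $S$. Being nonempty, it contains the minimum point $z_k$. It therefore contains $v_k\in[a,z_k]$. For large $k$ it also contains $2y-v_k$, which lies in $S$. So it contains the midpoint of these two points, which is $y$. Thus $h_\infty(y)=\lim_k h_k(y)\le c$, a contradiction. □

**Proof of Theorem 1.** Fix a closed set $F\subset(\ell^\infty(T))^d$. Let $A_k$ be the closure in $(C(T))^k$ of

$$\{Y_{n,k}(\omega):\ 1\le n\le\infty,\ \omega\in\Omega,\ x_n(\cdot,\omega)\in F\},$$

and let $E_k$ be the event $\{Y_{\infty,k}\in A_k\}$. Deleting the last coordinate maps $A_{k+1}$ into $A_k$, so the events $E_k$ decrease. We claim that

$$\bigcap_{k\ge1}E_k=\{x_\infty(\cdot)\in F\}.\tag{4}$$

The inclusion $\supset$ holds by the definition of $A_k$. Conversely, let $\omega\in\bigcap_kE_k$ and $\delta>0$. Take $k$ from Lemma 1 with $\Theta=T$ and $g=f_\infty(\cdot,\cdot,\omega)$. Since $\omega\in E_k$, there are $n\le\infty$ and $\omega'$ such that $x_n(\cdot,\omega')\in F$ and

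$$\max_{i\le k}\,\sup_{\tau\in T}|f_n(y_i,\tau,\omega')-f_\infty(y_i,\tau,\omega)|\le1/k.$$

The lemma, applied to $h=f_n(\cdot,\tau,\omega')$, gives $\|x_n(\tau,\omega')-x_\infty(\tau,\omega)\|\le\delta$ for every $\tau$. Hence $x_\infty(\cdot,\omega)$ is within $\delta$ of $F$. As $\delta$ is arbitrary and $F$ is closed, (4) follows.

By (4), $\{x_\infty(\cdot)\in F\}$ is an event for every closed $F$, which proves the measurability assertion. Under (1), the portmanteau theorem gives, for every $k$,

$$\limsup_{n\to\infty}\mathrm P^*(x_n(\cdot)\in F)\le\limsup_{n\to\infty}\mathrm P^*(Y_{n,k}\in A_k)\le\mathrm P(E_k).$$

By (4), the right-hand side decreases to $\mathrm P(x_\infty(\cdot)\in F)$ as $k\to\infty$. A second use of the portmanteau theorem completes the proof. □

It may help to list what has been removed. The proof in [1] uses:

- joint continuity in $(x,\tau)$;
- a separate measurability theorem for minimizers;
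- weak convergence in the infinite product $(C(T))^\infty$;
- a representation by perfect maps;
- a uniform Lipschitz bound and the resulting convexity lemma;
- a uniform lower bound for the rise of $f_\infty$ on spheres;
- a truncation of $x_\infty(\cdot)$.

That proof can be shortened by quoting the extended continuous mapping theorem ([14], Theorem 1.11.1) in place of the representation, but the convexity lemma and the comparison on spheres are then still needed. The proof above uses none of these steps. The reason is that $S$ has an interior. The test point $y$ need not lie on the segment $[a,z_k]$, so it can be chosen in $D$ once for all large $k$.

The argument also proves more than was stated.

**Corollary 1.** *Theorem 1 remains true if* (1) *is understood in $(\ell^\infty(T))^k$ and* (i) *is weakened to*

(i′) *each $f_n$, $1\le n\le\infty$, is quasi-convex in $x$ and bounded in $\tau$, and $f_\infty$ is continuous in $x$ and in $\tau$ separately.*

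*Under* (i′) *and* (ii), *the continuity of $x_\infty(\cdot)$ required in* (iii) *is automatic.*

**Proof.** For the first assertion, repeat the proof of Theorem 1 with $A_k$ the closure in $(\ell^\infty(T))^k$. Lemma 1 still applies, and $Y_{\infty,k}$ is still Borel measurable.

For the second, suppose that a path $x_\infty(\cdot)$ is discontinuous at $\tau$. Then (3) holds for some $\delta>0$ and some sequence $\tau_k\to\tau$, with $h_k=f_\infty(\cdot,\tau_k)$, $z_k=x_\infty(\tau_k)$, $h_\infty=f_\infty(\cdot,\tau)$ and $a=x_\infty(\tau)$. The argument following (3), which does not use continuity of $a(\cdot)$, shows that this is impossible. □

### 2.2. Asymptotically quadratic objective functions

Kato derives his second theorem from a parametrized form of Pollard's convexity lemma. It too follows directly from Lemma 1, once the coefficients of the quadratic are taken as the parameter. The statement below contains his: it asks only for quasi-convexity, and for convergence only on $D$. No continuity in $\tau$ is assumed.

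**Theorem 2** (cf. Kato [1], Theorem 2). *Let $f_n(x,\tau)$, $n\ge1$, be quasi-convex in $x$, with minimum points $x_n(\tau)$. Put*

$$g_n(x,\tau)=-x'W_n(\tau)+\tfrac12x'Q(\tau)x,$$

*where $W_n(\cdot)$ is an $\mathbb R^d$-valued process and the $Q(\tau)$ are non-random symmetric matrices with eigenvalues in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$. Assume that*

$$\sup_{\tau\in T}|f_n(y,\tau)-g_n(y,\tau)|\xrightarrow{p}0\quad\text{for every }y\in D,$$

*and that $\lim_{M\to\infty}\limsup_n\mathrm P^*(\sup_\tau\|W_n(\tau)\|>M)=0$. Then*

$$R_n:=\sup_{\tau\in T}\|x_n(\tau)-Q(\tau)^{-1}W_n(\tau)\|\xrightarrow{p}0.$$

**Proof.** Fix $\delta,M>0$. Let $\Theta$ be the compact set of pairs $\theta=(w,B)$ with $\|w\|\le M$ and $B$ symmetric with eigenvalues in $[\lambda,\Lambda]$. Take $k$ from Lemma 1 with $g(x,\theta)=-x'w+\frac12x'Bx$ and $a(\theta)=B^{-1}w$. Applying the lemma to $h=f_n(\cdot,\tau)$ and $\theta=(W_n(\tau),Q(\tau))$ for each $\tau$, we get

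$$\mathrm P^*(R_n>\delta)\le\mathrm P^*\Big(\sup_\tau\|W_n(\tau)\|>M\Big)+\sum_{i=1}^k\mathrm P^*\Big(\sup_\tau|f_n(y_i,\tau)-g_n(y_i,\tau)|>1/k\Big).$$

Let $n\to\infty$ and then $M\to\infty$. □

## 3. Examples

### 3.1. Objectives for which the convexity lemma fails

Let $d=1$, with no parameter and no randomness, and put

$$f_n(x)=|x-2/n|-\max\{0,\,1-n|x-2/n|\},\qquad f_\infty(x)=|x|.$$

Each $f_n$ is an increasing function of $|x-2/n|$, hence quasi-convex, and $f_n\to f_\infty$ at every point. Corollary 1 applies, and indeed the minimum points $2/n$ tend to $0$. However, $f_n(2/n)=-1$ for all $n$. The convergence is not uniform near $0$, and the minimum values do not converge to $\min f_\infty$. Thus the argument of Section 2 works in cases where the conclusion of the convexity lemma is false.

### 3.2. Penalized objectives with jumps in the parameter

Let $f_n$ be convex in $x$ and bounded in $\tau$, with bounded paths of minimum points $x_n(\cdot)$. Suppose that

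$$f_n(x,\tau)=-x'W_n(\tau)+\tfrac12x'Q(\tau)x+p(x)+\Delta_n(x,\tau),$$

where $p\ge0$ is a fixed convex function and $Q(\cdot)$ is non-random and continuous, with symmetric positive definite values. Assume that $\sup_\tau|\Delta_n(x,\tau)|\xrightarrow{p}0$ for each $x$, and that $W_n\rightsquigarrow W$ in $(\ell^\infty(T))^d$ for a process $W$ with continuous paths. The function

$$f_\infty(x,\tau)=-x'W(\tau)+\tfrac12x'Q(\tau)x+p(x)$$

is strictly convex and coercive in $x$, so it has a unique minimum point $x_\infty(\tau)$. The continuous mapping theorem and Slutsky's lemma give (1) in $(\ell^\infty(T))^k$. Corollary 1 then yields $x_n(\cdot)\rightsquigarrow x_\infty(\cdot)$ in $(\ell^\infty(T))^d$.

An expansion of this form with $p=0$ is obtained for least absolute deviation threshold regression in [1], Section 3.3, where the objective jumps in $\tau$. If an $\ell_1$ penalty $p$ is added, the objective is neither continuous in $\tau$ nor asymptotically quadratic. Neither theorem of [1] then applies as stated, while Corollary 1 does.
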